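\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{5.5in}
In this paper, we determine the trade-off between degree, error and
coefficient size for monomial expansions. The domain is a proper compact
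subset of the closed unit disk which is connected, is not a point, and has
connected complement. As in the coefficient bound of Shen and Serkh, the
functions are those with best approximation errors of order $\rho^{-n}$. We
prove that, for every degree $N$ and precision $u$, the least value of the
error plus $u$ times the coefficient norm is, in the worst case, $u^\alpha$
up to powers of $N$. The exponent $\alpha$ is given by an obstacle problem,
which we solve explicitly for $[-1,1]$. Whenever the bound of Shen and Serkh
grows exponentially and the domain is not a disk centered at the origin,
orders beyond their threshold give a strictly larger exponent than that
bound gives at any order. With well-conditioned nodes, one backward stable
solve of a regularized system attains this accuracy, again up to powers of
$N$, whatever the condition number of the Vandermonde matrix.
\end{minipage}

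\vspace{0.4in}
\textbf{On polynomial approximation in the monomial basis at arbitrary order}

\vspace{0.1in}
\end{center}

\tableofcontents

\section{Introduction}

A polynomial interpolant computed in the monomial basis is often accurate
even though its Vandermonde matrix is nearly singular. Shen and Serkh
\cite{ss} explained this as follows. Let $P_N$ interpolate a function $F$ at
$N+1$ points of a domain $\Omega$ in the closed unit disk, let $a$ be its
monomial coefficient vector, and let $u$ be machine epsilon. While the
condition number stays below roughly $1/u$, a backward stable solver adds an
error of at most about $u\norm{a}_2$ \cite[Theorem 2.2]{ss}. Now suppose that
there are polynomials $Q_n$ of degree at most $n$ with
\begin{align}
\norm{F-Q_n}_\Omega\le C_N\rho^{-n},\qquad 0\le n\le N,
\label{hyp}
\end{align}
where $\rho>1$ and $\norm{\cdot}_\Omega$ is the uniform norm. Their principal
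result \cite[Theorem 2.4]{ss} states that
\begin{align}
\norm{a}_2\le\norm{F}_\Omega+C_N\Bigl(\Lambda_N(\rho_*/\rho)^N
+2\rho_*\sum_{j=0}^{N-1}(\rho_*/\rho)^j+1\Bigr).
\label{old}
\end{align}
Here $\Lambda_N$ is the Lebesgue constant, and $\rho_*$ depends only on
$\Omega$; it equals $1+\sqrt2$ for $[-1,1]$. They meet the requirement on the
condition number by keeping $N$ below the threshold at which $\rho_*^N$
reaches about $1/u$.

The difficult case is $\rho<\rho_*$. Apart from $C_N$ and powers of $N$, the
resulting error bound is $\rho^{-N}+u(\rho_*/\rho)^N$. At every order this
is at least
\begin{align}
u^{\alpha_*},\qquad \alpha_*:=\log\rho/\log\rho_*,
\label{astar}
\end{align}
and it is smallest near the threshold. It is suggested in
\cite[Section 2.2]{ss} that higher orders bring no benefit.

Is $u^{\alpha_*}$ a limitation of the basis, or only of exact interpolation?
Consider $F(x)=1/(\zeta-x)$ on $[-1,1]$ with $\zeta=0.9+0.1i$. The pole lies
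inside the unit disk, so the Taylor series of $F$ diverges on part of the
interval, and \eqref{astar} gives $u^{0.238}$. We will see that expansions
of higher order, which are not required to interpolate exactly, achieve
exponents approaching $0.533$ as $u\to0$. In that limit, the number of
correct digits more than doubles.

To study such expansions, let $\Pol_N$ be the space of polynomials of degree
at most $N$, let $\norm{p}_2$ be the 2-norm of the monomial coefficients of
$p$, and put
\begin{align}
K_N(F,\eps):=\min_{p\in\Pol_N}\bigl(\norm{F-p}_\Omega+\eps\norm{p}_2\bigr),
\qquad 0<\eps<1.
\end{align}
Let $\Fc_N(\rho)$ consist of the functions with $\norm{F}_\Omega\le1$ that
satisfy \eqref{hyp} with $C_N=1$. For the domains described in the abstract,
we prove that, for all $N\ge1$ and $0<\eps<1$,
\begin{align}
c\,N^{-3/2}\eps^{\alpha_\rho(t)}\le\sup_{F\in\Fc_N(\rho)}K_N(F,\eps)
\le71\rho^2N^2\eps^{\alpha_\rho(t)},\qquad t=\frac{N}{\log(1/\eps)},
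\label{summary}
\end{align}
where $c>0$ depends only on $\Omega$ and $\rho$. The exponent
$\alpha_\rho(t)$ is defined by an obstacle problem. For $\rho<\rho_*$, it
equals $t\log\rho$ up to the threshold $t_*=1/\log\rho_*$, where it takes
the value $\alpha_*$. It is strictly larger than $\alpha_*$ for every
$t>t_*$, unless $\Omega$ is a disk centered at the origin. Thus, under the
same hypothesis \eqref{hyp}, the estimate obtained from \eqref{old} is
improved by a power of $\eps$, and the new power is the best possible. The
ratio of the two exponents is unbounded as $\Omega$ varies.

Section \ref{sec:main} proves \eqref{summary} and shows how this accuracy is
attained numerically. It also finds the exponent of each individual function
and, for convex domains, the exact worst-case order of $\norm{a}_2$.
Section \ref{sec:ex} computes the exponents for an interval and for a disk.
Section \ref{sec:dis} discusses related work and the limits of our results.

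\section{Monomial expansions of arbitrary order}
\label{sec:main}

We begin with Theorem \ref{thm:err}, which bounds the error of a computed
expansion by $K_N(F,u)$ without any restriction on the order. Theorems
\ref{thm:main} and \ref{thm:low} then estimate $K_N$ from above and from
below, and Theorem \ref{thm:interp} treats exact interpolation. The exponent
is studied in Section \ref{sec:gain}, and the consequences for computation
are drawn in Section \ref{sec:use}.

Throughout, $D$ is the open unit disk, and $\Omega\subsetneq\overline D$ is a
compact connected set with more than one point and with connected complement.
No smoothness is assumed. Functions $F:\Omega\to\C$ are bounded. Let $\Phi$
map $\C\setminus\Omega$ conformally onto $\{|w|>1\}$, fixing $\infty$, and let
$\Psi=\Phi^{-1}$. The Green function $G=\log|\Phi|$, extended by zero to
$\Omega$, is continuous and subharmonic on $\C$. We set
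\begin{align*}
E_\rho=\{G=\log\rho\},\qquad E_\rho^o=\{G<\log\rho\},\qquad
\rho_*=\max_{\partial D}e^G>1,
\end{align*}
in agreement with \cite{ss}. For $p\in\Pol_n$ we will use the
Bernstein--Walsh inequality $|p|\le\norm{p}_\Omega e^{nG}$, Parseval's identity
$\norm{p}_2^2=\frac1{2\pi}\int_0^{2\pi}|p(e^{i\theta})|^2\d\theta$, and the
bound $\norm{p}_{\overline D}\le\sqrt{n+1}\norm{p}_2$. The last of these gives
\begin{align}
\eps\norm{F}_\Omega\le\sqrt{N+1}\,K_N(F,\eps).
\label{floor}
\end{align}
For standard facts of potential theory, see \cite{ransford}.

Given distinct nodes $z_0,\dots,z_N\in\Omega$, let $V=(z_j^k)_{j,k=0}^N$,
$f=(F(z_j))_{j=0}^N$ and $a=V^{-1}f$. The Lebesgue constant $\Lambda_N$ is
the least number such that $\norm{p}_\Omega\le\Lambda_N\max_j|p(z_j)|$ for
all $p\in\Pol_N$. In place of $Va=f$, we solve the augmented form of Tikhonov
regularization (see \cite{bjorck}),
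\begin{align}
Mx=\begin{pmatrix}f\\0\end{pmatrix},\qquad
M:=\begin{pmatrix}\lambda I&V\\V^*&-\lambda I\end{pmatrix}.
\label{aug}
\end{align}
Estimates of the following kind are known for regularized solvers
\cite{ah,hh,zs}. We give a short proof that uses only the backward stability
assumption of \cite{ss}.

\begin{theorem}
\label{thm:err}
Let $\gamma_N>0$ and $\lambda=2u\gamma_N$. Suppose that the computed solution
$\hat x=(\hat y,\hat a)$ of \eqref{aug} satisfies $(M+\delta M)\hat x=(f,0)$
with $\norm{\delta M}_2\le u\gamma_N$, and let
$\hat P_N(z)=\sum_{k=0}^N\hat a_kz^k$. Then
\begin{align}
\norm{F-\hat P_N}_\Omega\le\norm{F-P_N}_\Omega+3\Lambda_N\tau,\qquad
\norm{\hat a}_2\le2\tau/\lambda,
\end{align}
where $\tau:=\min\bigl\{\lambda\norm{a}_2,\
\max(\sqrt{N+1},2\gamma_N)\,K_N(F,u)\bigr\}$.
\end{theorem}

\begin{proof}
The matrix $M$ is Hermitian and
$M^2=\operatorname{diag}(\lambda^2I+VV^*,\lambda^2I+V^*V)$, so
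$\norm{M^{-1}}_2\le1/\lambda$. The exact solution $x=(y,c_0)$ satisfies
$\lambda y=f-Vc_0$ and the normal equations $V^*(f-Vc_0)=\lambda^2c_0$. Hence
\begin{align*}
\lambda^2\norm{x}_2^2=\min_c\bigl(\norm{Vc-f}_2^2+\lambda^2\norm{c}_2^2\bigr)
\le\tau^2,
\end{align*}
as one sees by taking for $c$ either $a$ or the coefficients of a minimizer
in $K_N(F,u)$. From $\hat x=x-M^{-1}\delta M\hat x$ we get
$\norm{\hat x}_2\le2\norm{x}_2\le2\tau/\lambda$. The first block row of the
perturbed system now gives
$\norm{V\hat a-f}_2\le\frac32\lambda\norm{\hat x}_2\le3\tau$. The entries of
$V\hat a-f$ are the values of $\hat P_N-P_N$ at the nodes, which finishes the
proof.
\end{proof}

The first choice for $\tau$ recovers the a priori bound of
\cite[Theorem 2.2]{ss}, within a factor of three, at every order. To exploit
the second, we need a replacement for the Green function that accounts for
the size of a polynomial on $\Omega$ and on the unit circle simultaneously.
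It is a weighted extremal function in the sense of \cite{st}.

\begin{definition}
For real $N,L>0$, call a subharmonic function $v$ on $\C$ \emph{admissible} if
\begin{align*}
v\le0\text{ on }\Omega,\qquad v\le L\text{ on }\partial D,\qquad
v(z)\le N\log|z|+O(1)\text{ as }z\to\infty.
\end{align*}
Let $W_{N,L}$ be the pointwise supremum of the admissible functions. For
$t>0$ and $\rho>1$, define
\begin{align}
\alpha_\rho(t):=\min\Bigl\{1,\ \min_{E_\rho}W_{t,1}\Bigr\}.
\end{align}
\end{definition}

\begin{lemma}
\label{lem:W}
The function $W=W_{N,L}$ has the following properties.
\begin{enumerate}
\item[(a)] It is continuous and admissible, and
$N\log^+|z|\le W\le\min(NG,\,L+N\log^+|z|)$.
\item[(b)] It is harmonic in $\C\setminus(\Omega\cup\partial D)$ and in
$\{W<L\}\setminus\Omega$.
\item[(c)] It is nondecreasing in $N$ and $L$, it is concave in $N$, and
$W_{sN,sL}=sW_{N,L}$ for $s>0$.
\item[(d)] If $q$ is a polynomial of degree at most $N$, then
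$|q|\le\max(\norm{q}_\Omega,e^{-L}\norm{q}_{\partial D})\,e^{W}$ on $\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta=\min(NG,L+N\log^+|z|)$. By the maximum principle, the admissible
functions are exactly the subharmonic minorants of $\Theta$. As $\Theta$ is
continuous, the upper semicontinuous regularization of $W$ is such a
minorant, so $W$ is admissible. Moreover, $\Theta$ is uniformly continuous,
with modulus $\varpi$, say. Then $W(\cdot+h)-\varpi(|h|)$ is admissible for
each $h\in\C$, and is therefore at most $W$. Hence $W$ is continuous. Since
$N\log^+|z|$ is admissible, (a) follows.

Take a closed disk contained in one of the two open sets in (b). Replacing $W$
inside it by its Poisson integral gives an admissible majorant of $W$, which
must equal $W$. This proves (b). Part (c) follows by taking multiples and
convex combinations of admissible functions. For (d) with $q\ne0$, divide $q$
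by the maximum in the statement; then $\log|q|$ is admissible.
\end{proof}

We construct polynomials with H\"ormander's theorem \cite{horm}. In one
variable it states that, if $\varphi\in C^2(\C)$ is real,
$\varphi_{z\bar z}>0$, and $\mu\in C_c^\infty(\C)$, then the equation
$\psi_{\bar z}=\mu$ has a solution with
$\int|\psi|^2e^{-\varphi}\d A\le
\int|\mu|^2e^{-\varphi}/\varphi_{z\bar z}\d A$. Here $\d A$ is area measure.
We need the following routine extension.

\begin{lemma}
\label{lem:H}
Let $\mu\in C_c^\infty(\C)$. Let $\varphi$ be continuous and subharmonic on
$\C$, and smooth near $\supp\mu$. Suppose that
$|\mu|^2\le H\varphi_{z\bar z}$ on $\supp\mu$, with $H\ge0$ continuous. Then
$\psi_{\bar z}=\mu$ has a solution with
$\int_\C|\psi|^2e^{-\varphi}\d A\le\int_{\supp\mu}He^{-\varphi}\d A$.
\end{lemma}

\begin{proof}
Let $\varphi_j$ be the sum of $|z|^2/j$ and a radial mollification of
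$\varphi$. Choose the mollification radius below $1/j$, and so small that
$(\varphi_j)_{z\bar z}\ge\varphi_{z\bar z}$ on $\supp\mu$. Then $\varphi_j$
is strictly subharmonic, $\varphi_j\ge\varphi$, and $\varphi_j\to\varphi$
locally uniformly. H\"ormander's theorem gives solutions with
$\int|\psi_j|^2e^{-\varphi_j}\d A\le\int_{\supp\mu}He^{-\varphi}\d A$. A
subsequence converges weakly in $L^2$ on every disk, and its limit is the
required solution.
\end{proof}

The next lemma is the main step. We approximate the derivative and then
integrate. This keeps the estimates near $\Omega$ conformally invariant, so
that the constants do not depend on the shape or size of $\Omega$.

\begin{lemma}
\label{lem:approx}
Let $N\ge1$ be an integer, let $2\le m\le L$, and let $W=W_{N,L}$. Suppose
that $F$ is analytic in $X=\{W<m\}$ and that
$S:=(\int_X|F'|^2\d A)^{1/2}$ is finite. Then there is $p\in\Pol_N$ with
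\begin{align}
\norm{F-p}_\Omega\le26\sqrt{Nm}\,e^{-m}S,\qquad
\norm{p}_2\le\norm{F}_\Omega+10\sqrt{Nm}\,e^{L-m}S.
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:W}, $X$ is a bounded open neighborhood of $\Omega$, and $W$
is harmonic in $Y=\{m-1<W<m\}$. Choose a smooth nonincreasing function $\eta$
that goes from $1$ to $0$, with $|\eta'|\le\sqrt2$ and with $\eta'$ compactly
supported in $(m-1,m)$. Extend $\eta(W)F'$ by zero outside $X$. It is smooth,
and
\begin{align*}
\mu:=\bigl(\eta(W)F'\bigr)_{\bar z}=\eta'(W)\,W_{\bar z}\,F'
\end{align*}
has compact support in $Y$.

Define a convex increasing function $h$ by $h(0)=0$ and
\begin{align*}
h'(x)=1-1/m\ \ (x\le m-1),\qquad h'(x)=x/m\ \ (m-1\le x\le m),\qquad
h'(x)=1\ \ (x\ge m).
\end{align*}
Then $x-1\le h(x)\le x$ for $x\ge0$, and $\varphi=2h(W)$ is continuous and
subharmonic. In $Y$ it is smooth, with $\varphi\ge2(m-2)$ and
$\varphi_{z\bar z}=2|W_z|^2/m$. Thus $|\mu|^2\le m|F'|^2\varphi_{z\bar z}$
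there. Since $\varphi\le2W$, Lemma \ref{lem:H} gives $\psi$ with
$\psi_{\bar z}=\mu$ and
\begin{align}
\int_\C|\psi|^2e^{-2W}\d A\le B^2,\qquad B:=\sqrt m\,e^{2-m}S.
\label{L2}
\end{align}
The function $g=\eta(W)F'-\psi$ is entire, and equals $-\psi$ outside $X$. By
\eqref{L2} and Lemma \ref{lem:W}(a), $|g|^2|z|^{-2N}$ is integrable near
infinity, so $g$ is a polynomial of degree less than $N$. Fix
$z_*\in\Omega$, and define $p=\sum c_kz^k\in\Pol_N$ by $p'=g$ and
$p(z_*)=F(z_*)$.

We first bound the error. In $\{G<1/N\}$ we have $W<1\le m-1$, and so
$(F-p)'=\psi$. The coarea formula, the Cauchy--Schwarz inequality and the
identity $\int_{\{0<G<1/N\}}|\nabla G|^2\d A=2\pi/N$ give
\begin{align*}
\int_0^{1/N}\!\!\int_{\{G=s\}}|\psi|\,|\mathrm{d}z|\d s
=\int_{\{0<G<1/N\}}|\psi||\nabla G|\d A\le eB\sqrt{2\pi/N}.
\end{align*}
Hence the inner integral is at most $eB\sqrt{2\pi N}$ for some
$s\in(0,1/N)$. Any two values of $F-p$ on the Jordan curve $\{G=s\}$ differ
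by at most half of this number. By the maximum principle, applied to each of
the two points in turn, the same is true inside the curve. Since $F-p$
vanishes at $z_*$, we obtain $\norm{F-p}_\Omega\le\frac e2B\sqrt{2\pi N}$.
This is the first bound, because $\frac12e^3\sqrt{2\pi}<26$.

We now bound the coefficients. Since $W\le L$ in $D$, and
$S=Be^{m-2}/\sqrt m\le0.1e^LB$,
\begin{align*}
\Bigl(\pi\sum_{k\ge1}k|c_k|^2\Bigr)^{1/2}=\norm{g}_{L^2(D)}
\le S+e^LB\le1.1e^LB.
\end{align*}
Also $|c_0|\le|F(z_*)|+\sum_{k\ge1}|c_k|$. Therefore
$\norm{p}_2\le\norm{F}_\Omega+2\sum_{k\ge1}|c_k|
\le\norm{F}_\Omega+2.2\sqrt{N/\pi}\,e^LB$, and $2.2e^2/\sqrt\pi<10$.
\end{proof}

We can now prove our main theorem. Its hypothesis on $F$ is that of
\cite[Theorem 2.4]{ss}; in particular, $F$ need not be analytic.

\begin{theorem}
\label{thm:main}
Let $N\ge1$, and suppose that $F$ satisfies \eqref{hyp}. Let $0<\eps<1$ and
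$\alpha=\alpha_\rho(N/\log(1/\eps))$. Then there is $p\in\Pol_N$ with
\begin{align}
\norm{F-p}_\Omega\le50\rho^2N^2C_N\,\eps^{\alpha},\qquad
\norm{p}_2\le\norm{F}_\Omega+20\rho^2N^2C_N\,\eps^{\alpha-1}.
\label{new}
\end{align}
In particular,
$K_N(F,\eps)\le\eps\norm{F}_\Omega+70\rho^2N^2C_N\,\eps^\alpha$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)$, $W=W_{N,L}$ and $m=\alpha L=\min(L,\min_{E_\rho}W)$.
Then $e^{-m}=\eps^\alpha$, and $m\le N\log\rho$ by Lemma \ref{lem:W}(a). If
$m<2$, the constant $p=Q_0$ satisfies \eqref{new}. Assume that $m\ge2$.

We claim that $X=\{W<m\}$ lies in $E_\rho^o$. It does not meet $E_\rho$. On
the bounded open set $X\cap\{G>\log\rho\}$, the function $W$ is harmonic and
less than $m$, with boundary values at least $m$. By the minimum principle
this set is empty, which proves the claim.

Write $(Q_N-Q_0)(\Psi(w))=\sum_{k\le N}b_kw^k$ for $|w|>1$. For $k\ge1$, the
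number $b_k$ is also the $k$th Laurent coefficient of
$(Q_N-Q_{k-1})\circ\Psi$. Cauchy's estimate on $|w|=r$, with $r\downarrow1$,
and \eqref{hyp} give
\begin{align}
|b_k|\le2\rho C_N\rho^{-k}\quad(1\le k\le N),\qquad
|b_k|\le2C_N\quad(k\le0).
\label{bk}
\end{align}
By Green's formula,
\begin{align*}
S^2:=\int_X|Q_N'|^2\d A\le\int_{E_\rho^o}|Q_N'|^2\d A
=\pi\sum_{k\le N}k|b_k|^2\rho^{2k}\le4\pi\rho^2C_N^2N^2.
\end{align*}
As $\sqrt{Nm}\le N\sqrt{\log\rho}\le N\rho/2$, we have
$\sqrt{Nm}\,S\le\sqrt\pi\rho^2N^2C_N$. Apply Lemma \ref{lem:approx} to $Q_N$.
Since $\norm{F-Q_N}_\Omega\le C_N\rho^{-N}\le C_N\eps^\alpha$, the bounds
\eqref{new} follow from $26\sqrt\pi+1<50$ and $10\sqrt\pi+1<20$.
\end{proof}

\begin{remark}
Let $\rho<\rho_*$, and disregard $C_N$ and powers of $N$. The choice
$\eps=\rho_*^{-N}$ in \eqref{new} gives the error $\rho^{-N}$ and the
coefficient norm $(\rho_*/\rho)^N$ of \eqref{old}; see Theorem
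\ref{thm:alpha}(a). So \eqref{old} is one point on the curve described by
\eqref{new}. At a given accuracy $\delta$, it bounds the coefficients by
$\delta^{1-1/\alpha_*}$, whereas \eqref{new} bounds them by
$\delta^{1-1/\alpha_\rho(t)}$, for any fixed $t$, with a degree that is still
$O(\log(1/\delta))$.
\end{remark}

For the lower bounds we use the Faber polynomials $\Phi_k\in\Pol_k$, which
are the polynomial parts of $\Phi^k$ at infinity. They satisfy
\begin{align}
\frac{w\Psi'(w)}{\Psi(w)-z}=\sum_{k\ge0}\Phi_k(z)w^{-k},\qquad
z\in\Omega,\ |w|>1.
\label{faber}
\end{align}
The function $s\mapsto1/(\Psi(1/s)-z)$ is univalent in $D$ and vanishes at
$0$. Koebe's distortion theorem therefore bounds the left side of
\eqref{faber} in modulus by $(|w|+1)/(|w|-1)$. Cauchy's estimate on
$|w|=1+1/k$, together with $\Phi_0=1$, gives
$\norm{\Phi_k}_\Omega\le e(2k+1)$ for all $k$.

\begin{theorem}
\label{thm:low}
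Let $\rho>1$. There is $c=c(\Omega,\rho)>0$ such that, for all $N\ge1$ and
$0<\eps<1$, some $F\in\Fc_N(\rho)$, which is a rational function with one
pole, satisfies
\begin{align}
K_N(F,\eps)\ge cN^{-3/2}\eps^{\alpha},\qquad
\alpha=\alpha_\rho(N/\log(1/\eps)).
\end{align}
\end{theorem}

\begin{proof}
Let $L=\log(1/\eps)$ and $R=1+\max_{E_\rho}|z|$. For $\zeta\in E_\rho$, put
$F_\zeta(z)=1/(\zeta-z)$, and let $p$ attain $K=K_N(F_\zeta,\eps)$. Since
$\norm{F_\zeta}_\Omega\ge1/R$, inequality \eqref{floor} gives
$\eps\le R\sqrt{N+1}\,K$. The polynomial $q=1-(\zeta-z)p\in\Pol_{N+1}$
satisfies
\begin{align*}
q(\zeta)=1,\qquad\norm{q}_\Omega\le RK,\qquad
\eps\norm{q}_{\partial D}\le\eps+R\sqrt{N+1}\,K\le2R\sqrt{N+1}\,K.
\end{align*}
By Lemma \ref{lem:W}(a) and (c),
$W_{N+1,L}\le(1+1/N)W_{N,L}\le W_{N,L}+G$. Applying Lemma \ref{lem:W}(d) to
$q$ at $\zeta$, we conclude that
\begin{align}
K_N(F_\zeta,\eps)\ge
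\frac{\max\bigl(\eps,e^{-W_{N,L}(\zeta)}\bigr)}{2\rho R\sqrt{N+1}}.
\label{pole}
\end{align}
When $\zeta$ minimizes $W_{N,L}$ on $E_\rho$, the numerator is $\eps^\alpha$.

It remains to normalize $F_\zeta$. Take $w=\Phi(\zeta)$ in \eqref{faber}. The
terms with $k>n$ sum to $O((n+1)\rho^{-n})$ uniformly on $\Omega$, and
$|w\Psi'(w)|$ is bounded below on $|w|=\rho$. Hence
$c_1N^{-1}F_\zeta\in\Fc_N(\rho)$ for some $c_1=c_1(\Omega,\rho)>0$. As $K_N$
is homogeneous in $F$, the theorem follows.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:low} prove \eqref{summary}. The next
result sharpens \eqref{old} for the exact interpolant. It also shows that, at
least on convex domains, an exponential gain is possible only if exact
interpolation is given up. Define
\begin{align*}
\beta_n:=\Bigl(\frac1{2\pi}\int_0^{2\pi}e^{2nG(e^{i\theta})}\d\theta
\Bigr)^{1/2}\le\rho_*^n,\qquad
\nu_N:=\max_{\norm{f}_\infty\le1}\norm{V^{-1}f}_2.
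\end{align*}
The Bernstein--Walsh inequality gives $\norm{q}_2\le\beta_n\norm{q}_\Omega$
for $q\in\Pol_n$, so $\nu_N\le\Lambda_N\beta_N$.

\begin{theorem}
\label{thm:interp}
Let $N\ge1$. Let $s_N$ be $1$ if $\rho>\rho_*$, $\sqrt N$ if $\rho=\rho_*$,
and $\beta_N\rho^{-N}$ if $\rho<\rho_*$. There is $c_2=c_2(\Omega,\rho)$ such
that \eqref{hyp} implies
\begin{align}
\norm{a}_2\le\norm{F}_\Omega+C_N\bigl(\nu_N\rho^{-N}+c_2s_N\bigr).
\end{align}
If $\Omega$ is convex, there is $c_3=c_3(\Omega,\rho)>0$ such that, for every
set of nodes,
$\sup_{F\in\Fc_N(\rho)}\norm{a}_2\ge c_3(\nu_N\rho^{-N}+s_N)$.
\end{theorem}

\begin{proof}
We have $|Q_0|\le\norm{F}_\Omega+C_N$. Since $P_N-Q_N$ interpolates $F-Q_N$,
we also have $\norm{P_N-Q_N}_2\le\nu_NC_N\rho^{-N}$. Telescoping as in
\cite{ss} gives
$\norm{Q_N-Q_0}_2\le2\rho C_N\sum_{n=1}^N\beta_n\rho^{-n}$, which settles the
case $\rho>\rho_*$. The sequence $\beta_n$ is log-convex and
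$\beta_n^{1/n}\to\rho_*$, so $\beta_{n+1}/\beta_n\to\rho_*$. For
$\rho<\rho_*$, it follows that $1+\sum_{n=1}^N\beta_n\rho^{-n}=O(s_N)$.

Let $\rho=\rho_*$. Let $h$ be the harmonic function in $E_\rho^o\supset D$
with boundary values $|Q_N-Q_0|^2$. It majorizes $|Q_N-Q_0|^2$, so
$\norm{Q_N-Q_0}_2^2\le h(0)$. The curve $E_\rho$ is analytic, so harmonic
measure at $0$ has bounded density in the parametrization
$\Psi(\rho e^{i\theta})$. Thus $h(0)$ is at most a constant times
$\sum_{k\le N}|b_k|^2\rho^{2k}$, which is $O(NC_N^2)$ by \eqref{bk}.

For the lower bound, every function bounded by $\rho^{-N}$ belongs to
$\Fc_N(\rho)$, so the supremum is at least $\nu_N\rho^{-N}$. The function
$F=1$ shows that it is at least $1$. It remains to treat $\rho\le\rho_*$ and
large $N$. On a convex set, $\norm{\Phi_k}_\Omega\le2$ (see \cite{kp}), and
so $|\Phi_k-\Phi^k|\le3$ outside $\Omega$ by the maximum principle. For
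$\rho<\rho_*$, take $F=\frac12\rho^{-N}\Phi_N$; then
$\norm{a}_2\ge\frac12\rho^{-N}(\beta_N-3)$, and $\beta_N\to\infty$. For
$\rho=\rho_*$, choose $\zeta\in\partial D\cap E_\rho$ and take
\begin{align*}
F=\tfrac12(1-\rho^{-1})\sum_{k=0}^N\Phi(\zeta)^{-k}\Phi_k\in\Fc_N(\rho).
\end{align*}
Then $\sqrt{N+1}\norm{a}_2\ge|F(\zeta)|\ge\frac12(1-\rho^{-1})(N+1)-\frac32$.
\end{proof}

\subsection{How much is gained beyond the threshold?}
\label{sec:gain}

For $z\in D\setminus\Omega$, let $\omega_z$ be the harmonic measure of
$D\setminus\Omega$ at $z$, and put
$\omega(z)=\omega_z(\partial D\setminus\Omega)$. Put $\omega=1$ on the rest
of $\C\setminus\Omega$. Recall that $t_*=1/\log\rho_*$ and
$\alpha_*=t_*\log\rho$.

\begin{theorem}
\label{thm:alpha}
Let $1<\rho<\rho_*$. The function $\alpha_\rho$ is concave and nondecreasing,
and the following hold.
\begin{enumerate}
\item[(a)] $\alpha_\rho(t)=t\log\rho$ for $t\le t_*$, and
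$\alpha_\rho(t)<t\log\rho$ for $t>t_*$.
\item[(b)] As $t\to\infty$, $\min(1,W_{t,1})$ increases to $\omega$ on
$\C\setminus\Omega$, and $\alpha_\rho(t)$ increases to
$\alpha_\rho(\infty):=\min_{E_\rho}\omega$.
\item[(c)] If $\Omega$ is not a disk centered at the origin, then
$\alpha_\rho(t)>\alpha_*$ for all $t>t_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Concavity and monotonicity follow from Lemma \ref{lem:W}(c).

(a) If $t\le t_*$, then $tG$ is admissible, so $W_{t,1}=tG$. If $t>t_*$, then
$tG-W_{t,1}$ is nonnegative and superharmonic on the connected set
$\C\setminus\Omega$. It is positive at a point of $\partial D$ where
$G=\log\rho_*$, and hence throughout that set.

(b) If $|\zeta|>1$, then $W_{t,1}(\zeta)\ge t\log|\zeta|\to\infty$. If
$\zeta\in\partial D\setminus\Omega$, then $\max_\Omega|z+\zeta|<2$, so
$1+t\log|(z+\zeta)/2|$ is admissible for large $t$, and then
$W_{t,1}(\zeta)=1$. For $z\in D\setminus\Omega$, Lemma \ref{lem:W} and
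monotone convergence give
\begin{align*}
W_{t,1}(z)=\int_{\partial D\setminus\Omega}W_{t,1}\d\omega_z\to\omega(z).
\end{align*}
As an increasing limit of continuous functions, $\omega$ is lower
semicontinuous. It is therefore continuous wherever it takes its largest
value $1$, and it is harmonic in $D\setminus\Omega$. By Dini's theorem, the
convergence is uniform on $E_\rho$.

(c) By concavity, it suffices to show that $\omega>\alpha_*$ on $E_\rho$. This
is clear outside $D$. For $z\in E_\rho\cap D$,
\begin{align*}
0<\log\rho=G(z)=\int_{\partial D\setminus\Omega}G\d\omega_z
\le\omega(z)\log\rho_*.
\end{align*}
Suppose that equality holds. Harmonic measure has no atoms, so $G=\log\rho_*$
on an uncountable subset of $\partial D\setminus\Omega$. By real analyticity,
this identity holds on a whole component of $\partial D\setminus\Omega$. That
component has no endpoint, since $G$ would vanish there, so it is all of
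$\partial D$. Then $G(z)=\log(\rho_*|z|)$ for $|z|>1$, and by continuation on
all of $\C\setminus(\Omega\cup\{0\})$. This forces
$\Omega=\{|z|\le1/\rho_*\}$, which was excluded.
\end{proof}

A well-conditioned basis has error of order $\rho^{-N}=u^{t\log\rho}$, until
this falls to $u$. By part (a) and \eqref{summary}, the threshold of
\cite{ss} is exactly where the worst case of $K_N$ ceases to follow this rate.
By part (c), it is not where convergence ends.

The same function $W$ also determines the exponent of each individual $F$.

\begin{theorem}
\label{thm:ind}
Let $F\not\equiv0$ be bounded on $\Omega$, let $t>0$, and put
$\eps_N=e^{-N/t}$. Let $\alpha(F,t)$ be the supremum of the $\ell\in(0,1]$
such that $F$ extends analytically to $\{W_{t,1}<\ell\}$, or zero if there is
no such $\ell$. Then
\begin{align}
\liminf_{N\to\infty}\frac{\log K_N(F,\eps_N)}{\log\eps_N}=\alpha(F,t).
\end{align}
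For $F(z)=1/(\zeta-z)$ with $\zeta\notin\Omega$, the limit exists and equals
$\min(1,W_{t,1}(\zeta))$.
\end{theorem}

\begin{proof}
The lower limit is nonnegative, since $K_N\le\norm{F}_\Omega$. If
$0<\ell<\alpha(F,t)$, then $F'$ is bounded on $\{W_{t,1}<\ell\}$. Lemma
\ref{lem:approx}, with $L=N/t$ and $m=\ell L$, gives
$K_N(F,\eps_N)=O(N\eps_N^\ell)$. So the lower limit is at least $\alpha(F,t)$.

Conversely, suppose that $\ell>0$ and $K_N(F,\eps_N)\le\eps_N^\ell$ for all
large $N$. Then $\ell\le1$ by \eqref{floor}. If $p_N$ are the minimizers,
Lemma \ref{lem:W}(d) gives
\begin{align*}
|p_{N+1}-p_N|\le2\sqrt{N+2}\,
\exp\bigl(\bigl((N+1)W_{t,1}-N\ell\bigr)/t\bigr).
\end{align*}
Thus $p_N$ converges locally uniformly in $\{W_{t,1}<\ell\}$ to an analytic
extension of $F$, and $\ell\le\alpha(F,t)$.

For the pole, $\alpha(F,t)\ge\min(1,W_{t,1}(\zeta))$ by definition. Inequality
\eqref{pole}, with $\rho=e^{G(\zeta)}$, bounds the upper limit by the same
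number.
\end{proof}

\subsection{Accuracy of the computed expansion}
\label{sec:use}

The polynomial of Theorem \ref{thm:main} never has to be constructed. Solving
\eqref{aug} achieves the same exponent, and requires no knowledge of $\rho$
or $W$.

\begin{corollary}
\label{cor}
Let $N\ge1$ and $\alpha=\alpha_\rho(N/\log(1/u))$.
\begin{enumerate}
\item[(a)] Under \eqref{hyp} and the assumptions of Theorem \ref{thm:err},
\begin{align*}
\norm{F-\hat P_N}_\Omega\le5\Lambda_N\max(\sqrt{N+1},2\gamma_N)
\bigl(u\norm{F}_\Omega+70\rho^2N^2C_N\,u^\alpha\bigr).
\end{align*}
\item[(b)] Suppose that $\Omega$ meets $\partial D$, and let $F$ and $c$ be as
in Theorem \ref{thm:low}, with $\eps=u$. For any coefficients
$d_0,\dots,d_N\in\C$, there is a choice of signs such that
\begin{align*}
\Bigl\|F-\sum_{k=0}^N(1\pm u)d_kz^k\Bigr\|_\Omega
\ge\frac c2N^{-3/2}u^\alpha.
\end{align*}
\end{enumerate}
\end{corollary}

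\begin{proof}
Part (a) follows from Theorems \ref{thm:err} and \ref{thm:main} and the bound
$\norm{F-P_N}_\Omega\le(1+\Lambda_N)K_N(F,u)\le2\Lambda_NK_N(F,u)$. For (b),
let $p=\sum d_kz^k$. The mean, over all choices of signs, of the squared error
at $z\in\Omega$ is $|F(z)-p(z)|^2+u^2\sum|d_k|^2|z|^{2k}$. So the largest of
the uniform errors is at least
$\max(\norm{F-p}_\Omega,u\norm{p}_2)\ge\frac12K_N(F,u)$.
\end{proof}

For Householder QR, $\gamma_N$ is bounded by a polynomial in $N$ in the usual
range of validity of rounding error analysis \cite{higham}. Nodes with
$\Lambda_N\le N+1$, such as the Fekete points, exist on every $\Omega$. With
these choices, the error is at most $(\norm{F}_\Omega+C_N)u^\alpha$ times a
polynomial in $N$. When $\Omega$ is scaled to touch the unit circle, part (b)
shows that no method of choosing the coefficients has a better worst-case
exponent, if its accuracy must survive relative errors of size $u$ in the
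coefficients.

\section{Examples}
\label{sec:ex}

\subsection{Approximation over an interval}

For $\Omega=[-1,1]$, the obstacle problem can be solved for every $t$. Define
\begin{align}
J_\kappa(x):=\int_0^x
\frac{\kappa\d\phi}{\sqrt{1+\kappa\sin\phi}+\sqrt{1-\kappa\sin\phi}},\qquad
0\le\kappa\le1.
\end{align}
As $\kappa$ goes from $0$ to $1$, the number $J_\kappa(\pi/2)$ increases
strictly and continuously from $0$ to $\log(1+\sqrt2)=1/t_*$.

\begin{theorem}
\label{thm:int}
Let $\Omega=[-1,1]$, $1<\rho<1+\sqrt2$, and $b=(\rho-\rho^{-1})/2$. For
$t>t_*$, let $\kappa\in(0,1)$ solve $J_\kappa(\pi/2)=1/t$. Then
\begin{align}
\alpha_\rho(t)=\frac{J_\kappa(2\arctan b)}{J_\kappa(\pi/2)},\qquad
\alpha_\rho(\infty)=\frac4\pi\arctan b.
\end{align}
\end{theorem}

\begin{proof}
Let $\Gamma=\{e^{i\theta}:|\sin\theta|\ge\kappa\}$, and let $\Pi$ be the open
first quadrant with $\Gamma$ removed. Put
\begin{align*}
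\sigma=\frac{1+z^2}{1-z^2},\qquad
\xi=\sqrt{1-\kappa^2+\kappa^2\sigma^2},\qquad
g=t\sqrt{\frac{1-\xi}2},\qquad U(z)=\Re\int_0^zg(s)\frac{\mathrm ds}s.
\end{align*}
Here $\sigma$ maps $\Pi$ conformally onto the upper half-plane slit from $0$
to $i\sqrt{1-\kappa^2}/\kappa$. We take the branch of $\xi$ that maps this
region onto the upper half-plane, and the principal root in $g$. Thus
$-\pi/2<\arg g<0$, and in polar coordinates
\begin{align}
rU_r=\Re g>0,\qquad U_\theta=-\Im g>0\qquad\text{in }\Pi.
\label{mono}
\end{align}

We show that $U=W_{t,1}$. On $(0,1)$ we have $\xi>1$, so $g$ is imaginary and
$U=0$. On $(1,\infty)$, on the imaginary axis and on both sides of $\Gamma$,
we have $\xi<1$, so $g>0$. Hence $U$ has zero normal derivative on these
parts of the axes, and is constant along each side of $\Gamma$. The two
constants agree, because the sides meet at the tip. For $z=i\tan(\phi/2)$ with
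$0<\phi<\pi/2$, we have $\sigma=\cos\phi$,
$\mathrm dz/z=\mathrm d\phi/\sin\phi$, and
$g=\frac t2(\sqrt{1+\kappa\sin\phi}-\sqrt{1-\kappa\sin\phi})$. Therefore
\begin{align}
U\bigl(i\tan(\phi/2)\bigr)=tJ_\kappa(\phi),
\label{axis}
\end{align}
and $U=1$ on $\Gamma$. Furthermore, $g=O(|z|)$ at $0$, $g=O(|z-1|^{-1/2})$ at
$1$, and $g=t+O(|z|^{-2})$ at infinity. Even reflection in both axes thus
extends $U$ to a continuous function on $\C$, harmonic off
$\Omega\cup\Gamma$, with $U=t\log|z|+O(1)$ at infinity.

By \eqref{mono}, $U\ge0$ everywhere and $U\le1$ on $\partial D$. In
particular, the sub-mean inequality holds at points of $\Omega$. In the first
quadrant, $\xi=|\xi|$ on the inner side of $\Gamma$ and $\xi=-|\xi|$ on the
outer side, so $U_r$ jumps upward across $\Gamma$. Hence $U$ is subharmonic
there too; the tips and $\pm i$ are removable by continuity. So $U$ is
admissible. Finally, $W_{t,1}-U$ is bounded, is subharmonic off
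$\Omega\cup\Gamma$, and is at most $0$ on $\Omega\cup\Gamma$. The maximum
principle gives $U=W_{t,1}$.

It remains to minimize $U$ on $E_\rho$. Parametrize its first quarter by
$z=\cosh(\log\rho+i\vartheta)$, $0\le\vartheta\le\pi/2$. Then
$\mathrm d\log z/\mathrm d\vartheta=i/g_1$, where
$g_1=z/\sqrt{z^2-1}=\sqrt{(1-\sigma)/2}$. So
$\mathrm dU/\mathrm d\vartheta=-\Im(g/g_1)$ off $\Gamma$. The function
$\arg g-\arg g_1$ is harmonic in $\Pi$, with values in $(-\pi/2,\pi/2)$.
Apart from finitely many points, its boundary values are zero on the axes and
nonnegative on $\Gamma$. It is therefore nonnegative. Thus $U$ is
nonincreasing in $\vartheta$, and its minimum on $E_\rho$ is $U(ib)$. As
$b<1$, the first formula follows from \eqref{axis}. The second follows on
letting $\kappa\to0$.
\end{proof}

For instance, when $b=1/2$, the exponent rises from $\alpha_*\approx0.546$ at
$t_*\approx1.135$ to about $0.58$ at $t=2$, and tends to about $0.590$.
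Individual functions can gain much more. In $D\setminus[-1,1]$ we have
$\omega(z)=\frac2\pi\bigl|\arg\frac{1+z}{1-z}\bigr|$. By Theorems
\ref{thm:alpha}(b) and \ref{thm:ind}, the exponent of $1/(\zeta-x)$ rises from
$G(\zeta)/\log\rho_*$ at $t_*$ to $\omega(\zeta)$ as $t\to\infty$. For
$\zeta=0.9+0.1i$, these are the values $0.238$ and $0.533$ quoted in the
introduction.

Theorem \ref{thm:interp} also becomes explicit. We write $\asymp$ for equality
up to factors bounded above and below independently of $N$. Since
$\sinh^2G(e^{i\theta})=|\sin\theta|$, Laplace's method gives
$\beta_N\asymp N^{-1/4}\rho_*^N$. At Chebyshev points, the Chebyshev
coefficients of an interpolant are at most $2\norm{f}_\infty$ in modulus, so
$\nu_N\le2\sum_{n\le N}\beta_n=O(\beta_N)$. For these nodes,
\begin{align}
\sup_{F\in\Fc_N(\rho)}\norm{a}_2\asymp
\begin{cases}
\sqrt N,&\rho=\rho_*,\\
N^{-1/4}(\rho_*/\rho)^N,&\rho<\rho_*,
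\end{cases}
\end{align}
whereas \eqref{old} gives the orders $N$ and $(\rho_*/\rho)^N\log N$.

\subsection{Approximation over a disk}

Let $0<r<1$, and let $\Omega=\{|z-(1-r)|\le r\}$. Then $\rho_*=2/r-1$, and
$E_\rho$ is the concentric circle of radius $\rho r$. In $D\setminus\Omega$,
\begin{align*}
\omega(z)=1-\frac r{1-r}\,\frac{1-|z|^2}{|1-z|^2},
\end{align*}
since the right side is bounded and harmonic there, and has the correct
boundary values except at $1$. For $\rho<\rho_*$, let $x_0=1-r-\rho r$ be the
leftmost point of $E_\rho$. The set $\{\omega<\omega(x_0)\}$ lies in the open
disk with diameter $[x_0,1]$, which does not meet $E_\rho$. Hence
\begin{align}
\alpha_\rho(\infty)=\omega(x_0)=\frac{\rho-1}{(1-r)(\rho+1)},\qquad
\text{while}\qquad\alpha_*=\frac{\log\rho}{\log(2/r-1)}.
\end{align}
As $r\to0$ with $\rho$ fixed, $\alpha_*$ tends to zero and
$\alpha_\rho(\infty)$ does not. For the fixed basis $\{z^k\}$, the worst-case
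exponent can therefore exceed $\alpha_*$ by an arbitrarily large factor.

\section{Discussion}
\label{sec:dis}

The closest earlier work is that of Shen and Serkh \cite{ss}, from which we
have taken the setting, the hypothesis \eqref{hyp}, and the use of Parseval's
identity to turn coefficient bounds into growth estimates. That a regularized
solver balances the residual against the coefficient norm is a principle of
frame approximation, developed by Adcock and Huybrechs \cite{ah}. Versions
that include rounding errors were proved by Zhao and Serkh \cite{zs} and by
Herremans and Huybrechs \cite{hh}, and Theorem \ref{thm:err} is a variant of
these. Such results reduce the problem to estimating a quantity like $K_N$.
To our knowledge, \eqref{summary} is the first estimate of $K_N$ for the
monomial basis that has the correct exponent at every order.

Several ingredients come from approximation theory. Without a constraint on
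the degree, the role of harmonic measure in approximation by bounded analytic
functions goes back to Walsh \cite{walsh}, and the limit in Theorem
\ref{thm:alpha}(b) is of that type. Prokhorov, Saff and Yattselev \cite{psy}
used a related equilibrium problem to study the widths of sets of polynomials
bounded on a domain and restricted to a compact subset. Constructing
polynomial approximants from a cutoff function and H\"ormander's estimate is a
known method. Magn\'usson, Sigur{\dh}sson and Snorrason \cite{mss} use it to
prove a weighted Bernstein--Walsh--Siciak theorem. Their theorem is asymptotic,
and assumes analyticity on a sublevel set containing the whole set that
carries the weight. Here that would mean analyticity on all of
$\overline D$, which excludes the functions of interest. The converse half of
Theorem \ref{thm:ind} is Bernstein's classical telescoping argument. The factor
$N^{-1/4}$ in $\beta_N$ is familiar from the asymptotics of the least
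eigenvalue of Hankel matrices \cite{ww}.

Our results have three limitations. First, the two sides of \eqref{summary}
differ by a factor of order $N^{7/2}$, and we have not determined the exact
power of $N$. Second, a gain in the exponent is a statement about $u\to0$. On
$[-1,1]$, the worst-case exponent improves by less than $13$ percent, and in
double precision the powers of $N$ in our upper bound outweigh this gain.
Third, Corollary \ref{cor}(b) concerns accuracy that is robust to
perturbations of the coefficients. It does not exclude specially chosen
floating-point coefficients that are then evaluated in higher precision.

\end{document}
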